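# The Consistency Threshold of the Nonparametric Maximum Likelihood Estimator with Heteroscedastic Normal Measurement Error

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under normal measurement errors with known unequal variances, wavelet deconvolution remains consistent however many noisy observations are added to a growing number of precise ones. We show that the Kiefer–Wolfowitz nonparametric maximum likelihood estimator does not, and we find its exact threshold. Suppose that the latent law is non-degenerate and has an exponential moment, that all $n$ variances are at least 1, and that at least $N_n$ of them equal 1. Then the likelihood estimator is consistent in the weak topology for every choice of the other variances if and only if $N_n/\sqrt{\ln n}\to\infty$. When $N_n=o(\sqrt{\ln n})$, an explicit choice makes it converge to the point mass at the mean.

**Key words:** Consistency, deconvolution, heteroscedastic error, nonparametric maximum likelihood, wavelet.

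## 1. Introduction

A noisy observation whose precision is known should do no harm, since a good procedure can give it little weight. This paper asks whether maximum likelihood behaves in this way in deconvolution. We observe

$$Y_l=X_l+\sigma_lZ_l,\qquad l=1,\dots,n,\tag{1.1}$$

where the $X_l$ have an unknown law $G_0$, the $Z_l$ are standard normal, and all these variables are independent. The scales $\sigma_l$ are known and may depend on $n$. We assume throughout that $\sigma_l\ge1$ (any fixed positive lower bound can be rescaled to 1) and that

$$G_0\in\mathcal G:=\bigcup_{\gamma>0}\mathcal G_\gamma,\qquad \mathcal G_\gamma:=\Big\{G:\int e^{|x|/\gamma}dG\le2\Big\}.$$

The nonparametric maximum likelihood estimator (NPMLE) $\hat G$ maximizes the likelihood of (1.1) over all probability laws on $\mathbb R$ [1], [2]. Our results hold for every measurable maximizer. We call $\hat G$ consistent if $\mathrm{dist}(\hat G,G_0)\to0$ in probability, where dist is the bounded Lipschitz metric. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ when both $A\lesssim B$ and $B\lesssim A$.

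For linear estimators, the effect of unequal variances is well understood. Delaigle & Meister [3] proved that, over Sobolev classes without tail conditions, consistent estimation is possible exactly when $\sum_le^{-t\sigma_l^2}\to\infty$ for all $t>0$. Zeng & Wang [4] proved the mean $L^p$ consistency of a wavelet estimator under mild tail conditions. For normal errors their proof needs only $w_n:=\sum_le^{-\sigma_l^4/2}\to\infty$. Thus any growing number of observations with $\sigma_l=1$ is enough, whatever the other variances are.

The NPMLE is a standard tool for (1.1) in empirical Bayes analysis. The risk bounds of Jiang [5], Soloff, Guntuboyina & Sen [6] and Kim & Sen [7] depend on an upper bound for the variances. We know of no earlier result that decides whether the NPMLE is consistent whenever the estimator of [4] is. The answer is negative. With

$$W_n(m):=\sum_{l=1}^n\sigma_l^{-m}\gtrsim_m w_n,$$

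we prove that the NPMLE is consistent if $W_n(m)/\sqrt{\ln n}\to\infty$ for all $m$, and that $\sqrt{\ln n}$ cannot be lowered.

**Example 1.1.** If $\max_l\sigma_l=n^{o(1)}$, the NPMLE is consistent on $\mathcal G$. This includes $\sigma_l=\ln(l+2)$, for which $w_n$ stays bounded.

**Example 1.2.** Let $G_0=N(0,1)$, and take $\lceil(\ln n)^{1/3}\rceil$ observations of variance 1. Complete the sample with the variances given in Theorem 3.3. Then the wavelet estimator of [4] is consistent, but the NPMLE converges to $\delta_0$.

The mechanism is as follows. A large and very noisy group of observations fixes the mean and variance of $\hat G$. A second group, with steadily growing variances, contains about $\sqrt{\ln n}$ chance outliers. The likelihood gains by placing tiny distant atoms at these outliers, and it pays for their variance by contracting the bulk of $\hat G$.

For the positive result we bound the overfitting by $O(\sqrt{\ln n})$, uniformly over all variance profiles that grow at least polynomially. That distant atoms make the mixture likelihood ratio diverge was found by Hartigan [8]. For equal variances, Jiang & Zhang [9] obtained a lower bound of order $\sqrt{\ln n}$, and an upper bound of order $\ln n$ under a support restriction. We also borrow the comparison of $\hat G$ with $(\hat G+G_0)/2$ from [10], penalized symmetrization from [11], and the use of Hermite expansions and moment matching from, for example, [12].

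## 2. Likelihood Estimator

This section contains the notation and the lemmas. Constants depend only on $\gamma$ and on an integer $K\ge1$. The letter $G$ denotes an arbitrary probability law, $\phi$ and $\Phi$ are the standard normal density and distribution function, and $\epsilon_l$ are independent random signs, independent of the data. Put

$$U_l=\frac{Y_l}{\sigma_l},\qquad \Lambda(R,u)=e^{Ru-R^2/2},\qquad g_l(u)=\int\Lambda(x/\sigma_l,u)\,dG_0(x).$$

Then $U_l$ has density $\phi g_l$. The likelihood ratios of $\delta_x$ and of $G$ with respect to $G_0$ are

$$L_l(x)=\frac{\Lambda(x/\sigma_l,U_l)}{g_l(U_l)},\qquad r_l(G)=\int L_l\,dG,$$

and both have mean 1. Differentiating the log-likelihood from $\hat G$ towards $G$ gives

$$\sum_{l=1}^n\Big(1-\frac{r_l(G)}{r_l(\hat G)}\Big)\ge0\quad\text{for all }G.\tag{2.1}$$

Note that $r_l(G_0)=1$. Since $G_0\in\mathcal G_\gamma$,

$$g_l(u)\gtrsim e^{-C|u|},\qquad\text{and}\qquad \tfrac12\le g_l(u)\le2\ \text{ if }1+|u|\le c\sigma_l.\tag{2.2}$$

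Cauchy's estimate on the circle $|R|=2$ yields

$$L_l(x)=\sum_{k\ge0}\xi_{lk}(x/\sigma_l)^k,\qquad|\xi_{lk}|\le2^{-k}\xi_l,\qquad\xi_l:=\frac{e^{2|U_l|+2}}{g_l(U_l)}.\tag{2.3}$$

Here $E\xi_l^4\lesssim1$ by (2.2), and $E\xi_{lk}=0$ for $k\ge1$.

Let $\Theta(w)=w^2/4$ on $[-1,2]$ and $\Theta(w)=w-1$ on $[2,\infty)$. This function is convex. On $[0,\infty)$ it is superadditive and satisfies $y\Theta(w)\le\Theta(yw)\le y^2\Theta(w)$ for $y\ge1$. The function $\rho(w):=w-\Theta(w)$ is bounded and $\frac32$-Lipschitz, equals 1 on $[2,\infty)$, and satisfies $1-1/r\le\rho(r-1)$. Define

$$\Delta_l(G)=E|r_l(G)-1|,\qquad d_l(G)^2=E\Theta(r_l(G)-1)=-E\rho(r_l(G)-1).$$

Then $d_l^2\le2$ and $\Delta_l\lesssim d_l$.

**Lemma 2.1 (Contraction, [13], [14, Theorem 4.12]).** Let $\rho_l$ be $\kappa$-Lipschitz, let $v(\theta)=(v_l(\theta))_l$ be a bounded family of vectors, and let $A(\theta)\ge0$. Then

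$$E\sup_\theta\Big[\sum\epsilon_l\rho_l(v_l)-A\Big]\le E\sup_\theta\Big[\kappa\sum\epsilon_lv_l-A\Big].$$

If $\rho_l(0)=0$, then also $\big\|\sup_\theta|\sum\epsilon_l\rho_l(v_l)|\big\|_6\le2\kappa\big\|\sup_\theta|\sum\epsilon_lv_l|\big\|_6$.

**Lemma 2.2.** Let $\chi(R)=\min(1,R^{2K})$. Then

$$\int\chi(x/\sigma_l)\,d(G+G_0)+\sup_{k\ge0}\Big|\int_{|x|\le\sigma_l}(x/\sigma_l)^k\,d(G-G_0)\Big|\lesssim\Delta_l(G)+\sigma_l^{-2K}.$$

**Proof.** Computing $E[(r_l-1)e^{itU_l}]$ gives

$$\Big|\int e^{itx/\sigma_l}d(G-G_0)\Big|\le e^{t^2/2}\Delta_l.\tag{2.4}$$

Since $\chi(R)\asymp\int_0^1(1-\cos tR)^Kdt$ and $\int\chi(x/\sigma_l)dG_0\lesssim\sigma_l^{-2K}$, the first term is bounded as stated. This also settles $k\ge2K$. For $k<2K$, the function $R^k1_{\{|R|\le1\}}$ equals a polynomial in $\sin R$ plus $O(\chi(R))$, so (2.4) applies again. □

The next lemma is crude, but holds for arbitrary scales.

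**Lemma 2.3.** For any $\nu$ observations,

$$E\sup_G\sum_{l\le\nu}\Big[1-\frac1{r_l(G)}+\frac12\Delta_l(G)^2\Big]\lesssim\nu^{0.91}.$$

**Proof.** Let $\pi_G(u)=\int\phi(u-x/\sigma_l)dG$, $\pi_0=\pi_{G_0}$ and $\delta=\nu^{-1/5}$. Then

$$1-1/r_l\le k_l:=1-\frac{\pi_0(U_l)}{\pi_G(U_l)+\delta}.$$

The variable $k_l$ is a $\delta^{-2}$-Lipschitz function of $\pi_G(U_l)$. The vector $(\pi_G(U_l))_l$ is a mixture, of total mass at most 1, of the vectors $(1\{|U_l-x/\sigma_l|\le v\})_l$. As $(x,v)$ varies, there are $O(\nu^2)$ such vectors. Symmetrization and Lemma 2.1 therefore give

$$E\sup_G\sum(k_l-Ek_l)\lesssim\delta^{-2}\sqrt{\nu\ln(2\nu)}.$$

To bound $Ek_l$, use $a^2/b\ge2ah-bh^2$ with

$$h=\big(1+\tfrac12\Delta_l\,\mathrm{sgn}(\pi_0-\pi_G)\big)1_{\{|u|\le\delta^{-1/2}\}}.$$

This gives $Ek_l\le1-2\int h\pi_0+\int h^2(\pi_G+\delta)\le-\frac34\Delta_l^2+C\sqrt\delta$. Summing over $l$ proves the lemma. □

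The following lemma measures the gain from placing mass in one short interval. Its point is that the bound is linear in $V$.

**Lemma 2.4.** Let $(\underline F_l,\overline F_l,\psi_l)$ be finitely many independent triples. Here $0\le\underline F_l\le\overline F_l$, and $\psi_l$ is an absolutely continuous function on $[0,1]$ with

$$\underline F_l\lesssim\psi_l,\qquad\psi_l+|\psi_l'|\lesssim\underline F_l^{2/3}\overline F_l^{1/3}.$$

Suppose that $V:=\sum E\min(\overline F_l,1)^2\lesssim1$, and put $H(y)=\min(y,y^2)+\sum E\Theta(y\underline F_l)$. Then for each fixed $c>0$,

$$E\sup_\lambda\Big[\sum\epsilon_l\min\Big(\int\psi_l\,d\lambda,3\Big)-cH(|\lambda|)\Big]\lesssim V,$$

where $\lambda$ ranges over the finite positive measures on $[0,1]$ and $|\lambda|$ is its mass.

**Proof.** The indices with $\overline F_l>1$ contribute at most $3V$ in expectation, so we discard them. For any set $A$ of indices determined by the data,

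$$\sup_t\Big|\sum_A\epsilon_l\psi_l(t)\Big|\le\Big|\sum_A\epsilon_l\psi_l(0)\Big|+\int_0^1\Big|\sum_A\epsilon_l\psi_l'\Big|.$$

By Khintchine's inequality, the conditional $L^6$ norm of this supremum is

$$\lesssim\Big(\sum_A\underline F_l^{4/3}\overline F_l^{2/3}\Big)^{1/2}.\tag{2.5}$$

If $|\lambda|\le y_0$ for a small constant $y_0$, no term is clipped at 3. The expression is then at most $|\lambda|S-c|\lambda|^2\lesssim S^2$, where $ES^2\lesssim V$ by (2.5).

Now let $y=2^ky_0$ with $k\ge0$, and let $S_y$ be the supremum of the absolute value of the clipped sum over $y\le|\lambda|\le2y$. The terms with $y\underline F_l$ above a large constant equal $3\epsilon_l$ for all such $\lambda$. To the others we apply Lemma 2.1 and (2.5). Hence

$$ES_y^6\lesssim E\Big(\sum\eta_l^2\Big)^3,\qquad\eta_l:=\min(y\underline F_l,1)^{2/3}(y\overline F_l)^{1/3}1_{\{\overline F_l\le1\}}\le y^{1/3}.$$

Put $v=\sum E\eta_l^2$. Then $v\le y^2V$. By Hölder's inequality and $H(y)\gtrsim y$, also

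$$v\lesssim H(y)^{2/3}(y^2V)^{1/3}\lesssim y^{1/3}H(y).$$

Independence gives $E(\sum\eta_l^2)^3\le v(v+2y^{2/3})^2\lesssim y^{8/3}VH(y)^2$. Therefore

$$E(S_y-cH(y))_+\lesssim ES_y^6/H(y)^5\lesssim Vy^{-1/3}.$$

Summing over $k$ completes the proof. □

We can now prove the main estimate.

**Lemma 2.5.** If $n\ge2$, $\sigma_1\le\dots\le\sigma_n$ and $\sigma_l\ge l^{1/K}$ for all $l$, then

$$E\sup_G\sum_{l=1}^n\Big[1-\frac1{r_l(G)}+\frac12d_l(G)^2\Big]\lesssim\sqrt{\ln n}.$$

**Proof.** *Step 1: Blocks.* Let $N_0$ be a large constant and $N_{k+1}=\lfloor N_k^{5/4}\rfloor$. The first $N_0$ terms contribute at most $2N_0$. For $N=N_k<n$, put $N'=\min(n,N_{k+1})$ and

$$\mathcal B=\{N<l\le N'\},\qquad D=\sum_{N/2<l\le N'}d_l^2,\qquad z=\sqrt{\ln N},\qquad B=3z,\qquad s=\sigma_N.$$

The $l$th term of the lemma is at most $\rho(r_l-1)-E\rho(r_l-1)-d_l^2/2$, and each $d_l^2$ occurs in at most two of the sums $D$. Also $\sum_{N_k<n}\sqrt{\ln N_k}\lesssim\sqrt{\ln n}$. By symmetrization, it is therefore enough to prove

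$$E\sup_G\Big[\sum_{\mathcal B}\epsilon_l\rho(r_l-1)-D/8\Big]\lesssim z.\tag{2.6}$$

For $l>N/2$ we have $P(|U_l|>B)\le N^{-3}$, and $\frac12\le g_l\le2$ on $[-B,B]$. If moreover $l\le N$, then

$$d_l^2\ge E[r_l-2;\,|U_l|>B]\ge\int\Phi(|x|/s-B)\,dG-2N^{-3}.$$

Consequently

$$N\int\Phi(|x|/s-B)\,dG\lesssim D+1.\tag{2.7}$$

*Step 2: Splitting the likelihood ratio.* For $l\in\mathcal B$ write $r_l-1=P_l+Q_l$, where

$$P_l=\int_{|x|>s}\chi(x/\sigma_l)L_l(x)\,dG.$$

Then $Q_l\ge-1$. For any $a\in[s,\sigma_l]$,

$$Q_l=\sum_k\xi_{lk}\Big(\frac{\alpha_k}{\sigma_l^k}-\frac{\alpha_k'}{\sigma_l^{k+2K}}\Big)+\int_{|x|>a}\big(1-\chi(x/\sigma_l)\big)L_l\,dG-\int_{|x|>a}L_l\,dG_0,\tag{2.8}$$

where $\alpha_k=\int_{|x|\le a}x^kd(G-G_0)$ and $\alpha_k'=\int_{s<|x|\le a}x^{k+2K}dG$. The last integral in (2.8) lies in $[0,1]$ and has mean at most $2e^{-a/\gamma}$.

Put $h_l=d_l+\sigma_l^{-2K}$, so that $\sum_{\mathcal B}h_l^2\lesssim D+1$. Taking $a=\sigma_l$ and using Lemma 2.2, we get $EQ_l^2\lesssim h_l^2$. Since $\Theta(P_l)\lesssim\Theta(r_l-1)+Q_l^2$,

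$$\sum_{\mathcal B}E\Theta(P_l)\lesssim D+1.\tag{2.9}$$

*Step 3: The terms $Q_l$.* Let $i_*=\lceil\log_2B\rceil$. Split $\mathcal B$ into the classes $\{2^is\le\sigma_l<2^{i+1}s\}$ for $0\le i<i_*$, and $\{\sigma_l\ge2^{i_*}s\}$ for $i=i_*$. In the $i$th class $\mathcal C$, use (2.8) with $a=2^is$. We claim that

$$|\mathcal C|^{1/2}(G+G_0)(|x|>a)\lesssim(D+1)^{5/8}.\tag{2.10}$$

For $i<i_*$, the mass is $\lesssim h_l$ for every $l\in\mathcal C$, by Lemma 2.2. For $i=i_*$, it is $\lesssim\min(1,(D+1)/N)\le((D+1)/N)^{5/8}$ by (2.7), while $|\mathcal C|\le N^{5/4}$. This proves (2.10).

By Lemma 2.2 and (2.10), the vectors $(\alpha_k\sigma_l^{-k})_{l\in\mathcal C}$ and $(\alpha_k'\sigma_l^{-k-2K})_{l\in\mathcal C}$ have Euclidean length $\lesssim(D+1)^{5/8}$. Up to sign, their directions do not depend on $G$. For a fixed unit vector $v$, we have $\|\sum\epsilon_l\xi_{lk}v_l\|_4\lesssim2^{-k}$. This controls the series in (2.8).

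Next, let $\kappa_l(R)=(1-\chi(R))L_l(\sigma_lR)$. It vanishes for $|R|\ge1$ and satisfies $|\kappa_l'|\lesssim\xi_l$. For $x>0$,

$$\sum_{\mathcal C}\epsilon_l\kappa_l(x/\sigma_l)=-\int_0^1\sum_{l\in\mathcal C:\,\sigma_l\ge x/R}\epsilon_l\kappa_l'(R)\,dR.$$

By Doob's inequality, the supremum over $x$ of its absolute value has $L^4$ norm $\lesssim|\mathcal C|^{1/2}$. The same holds for $x<0$. With (2.10), this controls the second term of (2.8). The signed sum of the last terms has bounded $L^4$ norm, because $a\ge N^{1/K}$.

Adding the classes, we obtain $\sum_{\mathcal B}\epsilon_lQ_l\le(D+1)^{5/8}\Xi$ for all $G$, where $\Xi$ does not depend on $G$ and $\|\Xi\|_4\lesssim\ln B$. Young's inequality now gives

$$E\sup_G\Big[\sum_{\mathcal B}\epsilon_lQ_l-D/24\Big]\lesssim(\ln B)^{8/3}\lesssim z.\tag{2.11}$$

*Step 4: The detectable mass at a distant point.* We treat $x>s$; the range $x<-s$ is symmetric. For $t\ge1$ put

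$$x(t)=s\,\frac{e^{t/z}-1}{e^{3/z}-1},\qquad R_l=R_l(t)=\frac{x(t)}{\sigma_l}.$$

Then $x(3)=s$, $x(3z)\ge Bs$, and

$$R_l/z\le R_l'\le R_l/z+1,\qquad R_l''=R_l'/z,\qquad R_l'/R_l\le2.\tag{2.12}$$

For a nonnegative function $f$ on the disjoint union of $\mathcal B\times[-B,B]$ and $\mathcal B\cup\{0\}$, define

$$\mathcal M(f)=\sum_{l\in\mathcal B}\int_{-B}^B\Theta(f(l,u))\phi(u)\,du+\sum_{l\in\mathcal B\cup\{0\}}f(l).$$

Like $\Theta$, this functional is monotone, convex and superadditive, and $y\mathcal M(f)\le\mathcal M(yf)\le y^2\mathcal M(f)$ for $y\ge1$. We apply it to

$$f_t(l,u)=\chi(R_l)\Lambda(R_l,u),\qquad f_t(l)=\chi(R_l)\Phi(R_l-B),\qquad f_t(0)=N\Phi(x(t)/s-B).$$

Let $\lambda_G$ be the restriction of $G$ to $(s,\infty)$, written in the variable $t$. Use (2.7), (2.9), and $\Theta(P_l)\ge P_l-1$ on the event $|U_l|>B$. They give

$$\mathcal M\Big(\int f_t\,d\lambda_G\Big)\lesssim D+1.\tag{2.13}$$

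Define $\beta(t)$ by $\mathcal M(e^{-\beta(t)}f_t)=1$, and put

$$p_t=e^{-\beta(t)}f_t,\qquad v(t)=\sum_{\mathcal B}\int_{-B}^B\min(p_t(l,u),1)^2\phi(u)\,du\le4.$$

Since $qN\Phi(-B)\le\mathcal M(qf_t)\le2qN^{5/4}$ for $q>0$, we have $|\beta|\lesssim z^2$. Since $\partial_t\ln f_t\le Cz$ pointwise, we have $\beta'\le Cz$.

For a lower bound on $\beta'$, let $w=a\Lambda(R,u)$ with $a,R>0$. Then $w\phi(u)=a\phi(u-R)$. An integration by parts, together with $0\le\Theta'(w)\le1$, shows that

$$\frac{\partial}{\partial R}\Big[\int_{-B}^B\Theta(w)\phi\,du+a\Phi(R-B)\Big]\ge\frac R2\int_{-B}^Bw^21_{\{w\le2\}}\phi\,du.$$

The factors $\chi(R_l)$ and $f_t(0)$ are nondecreasing in $t$. Implicit differentiation therefore gives, almost everywhere,

$$\beta'(t)\ge\frac14\sum_{\mathcal B}R_lR_l'\int_{-B}^Bp_t^21_{\{p_t\le2\}}\phi\,du\ge0.\tag{2.14}$$

We deduce that

$$v(t)\lesssim\beta'(t)/z+\omega(t)\quad(t\ge3z),\qquad\text{where }\omega\ge0\text{ and }\int_{3z}^\infty\omega\lesssim1/z.\tag{2.15}$$

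Indeed, $e^{-\beta}\le2/N$ for $t\ge3z$, because $f_t(0)\ge N/2$. An index with $R_l\le z/2$ contributes at most $4N^{-7/4}\chi(R_l)$ to $v$. By (2.12), the total of these contributions has integral $\lesssim z^2N^{-1/2}$. This is $\omega$.

For the other indices, $R_lR_l'\ge z/4$. Let $u_1<u_2$ solve $e^{-\beta}\chi(R_l)\Lambda(R_l,u)=1$ and $=2$. Then $u_1\ge R_l/2$ and $u_2-u_1=(\ln2)/R_l$, so $\Phi(-u_2)\le2^{-1/2}\Phi(-u_1)$. If $u_2<B$, the normal measure of $\{p_t>2\}$ is thus at most a constant times that of $\{1\le p_t\le2\}$. If $u_2\ge B$, the first set is empty. Hence (2.14) gives (2.15).

*Step 5: Cells.* Fix an integer $i\ge3$ and work on $[i-2,i+3]$. Call $l$ inactive if $R_l(i-2)>4B$, and delete the points $(l,u)$ with $l$ inactive. At these points $f_t\le e^{-4B^2}$. Their contribution to $\mathcal M(qf_t)$ is at most that of the retained points $l\in\mathcal B$. So the deletion changes $\mathcal M(qf_t)$ by a factor of at most 2.

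At each remaining point there is a number $h$, independent of $t$, with

$$|\partial_t\ln f_t-h|\lesssim1\quad\text{on }[i-2,i+3].\tag{2.16}$$

For active $l$ this follows from (2.12) and $R_l\lesssim z$. Indeed, $R_l'(u-R_l)$ and $R_l'(\phi/\Phi)(R_l-B)$ have bounded derivatives, and $\partial_t\ln\chi(R_l)$ is bounded. For inactive $l$, the derivative $\partial_t\ln f_t(l)$ is itself bounded. The point $0$ is treated in the same way.

Let $\|f\|=\inf\{a:\mathcal M(f/a)\le1\}$. The function $t\mapsto\ln\|f_ie^{(t-i)h}\|$ is convex, by the weighted arithmetic–geometric mean inequality. By (2.16) it differs from $\beta$ by $O(1)$ on $[i-2,i+3]$. Put $b_i=\beta(i+1)-\beta(i)$. We obtain

$$0\le b_i\lesssim z,\qquad\sum_ib_i\lesssim z^2,\qquad b_{i+1}\ge b_i-C.\tag{2.17}$$

Moreover, on $[i-1,i+2]$ the slopes of that convex function lie in $[b_{i-2}-C,\,b_{i+2}+C]$.

Divide $(i,i+1]$ into $m_i=9\lceil1+(b_{i+2}-b_{i-2})_+\rceil$ cells $J=(t_0,t_0+\ell]$ of length $\ell=1/m_i$. On $J^*=[t_0-9\ell,t_0+9\ell]$, the function $\beta$ is within $O(1)$ of an affine function $\beta_J$. Put $\tilde p_t=e^{-\beta_J(t)}f_t\asymp p_t$ and $a=\ell|h-\beta_J'|$, and define

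$$\underline F=\tilde p_{t_0}e^{-a},\qquad\overline F=\tilde p_{t_0}e^{8a}.$$

By (2.16), on $J$ we have

$$\underline F\lesssim\tilde p_t,\qquad\tilde p_t+\ell|\partial_t\tilde p_t|\lesssim\tilde p_{t_0}e^{2a}=\underline F^{2/3}\overline F^{1/3}.$$

Choose $t_\pm$ on the two sides of $t_0$, at distances in $[8\ell,9\ell]$, with $v(t_\pm)\le\ell^{-1}\int_{J^*}v$. Then $\overline F\lesssim p_{t_-}+p_{t_+}$. Hence $\mathcal M(\overline F)\lesssim1$ and

$$V_J:=\sum_l\int_{-B}^B\min(\overline F(l,u),1)^2\phi\,du\lesssim\min\Big(1,\ \ell^{-1}\int_{J^*}v\Big).$$

For every $A\ge1$ we have $\tilde p_{t_0}\le A\underline F+A^{-8}\overline F$. Since $\mathcal M(\tilde p_{t_0})\gtrsim1$, a large constant $A$ shows that $\mathcal M(\underline F)\gtrsim1$.

Now apply Lemma 2.4 to the active $l$, with $\psi_l(t)=\tilde p_{t_0+\ell t}(l,U_l)/g_l(U_l)$ and with $\underline F,\overline F$ evaluated at $(l,U_l)$. All three are set to zero when $|U_l|>B$. For any measure $\lambda$ on $J$,

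$$\mathcal M\Big(\int_J\tilde p_t\,d\lambda\Big)\gtrsim\mathcal M(|\lambda|\underline F)\gtrsim H(|\lambda|).$$

Let $P_{lJ}$ be the part of $P_l$ that comes from $J$, set to zero if $l$ is inactive or $|U_l|>B$. Taking $d\lambda=e^{\beta_J}d\lambda_G$, we conclude that for each fixed $c>0$,

$$E\sup_G\Big[\sum_l\epsilon_l\min(P_{lJ},3)-c\mathcal M\Big(\int_Jf_t\,d\lambda_G\Big)\Big]\lesssim V_J.\tag{2.18}$$

*Step 6: Summation.* The cells in $(i,i+1]$ satisfy $\sum_JV_J\lesssim m_i\int_{i-1}^{i+2}v$. For $i\le3z+1$, use $v\le4$ and $m_i\lesssim C+b_{i+2}-b_{i-2}$. The sum over these $i$ telescopes to $O(z)$.

For larger $i$, use (2.15) and $m_i\lesssim z$. It remains to bound $z^{-1}\sum_im_i(b_{i-1}+b_i+b_{i+1})$. By (2.17), $b_{i-1}+b_i+b_{i+1}\lesssim b_{i+2}+1$, and

$$(b_{i+2}-b_{i-2})_+(b_{i+2}+1)\le b_{i+2}^2-b_{i-2}^2+C(b_{i+2}+b_{i-2}).$$

Telescoping and (2.17) bound the sum by $O(z^2)$. Therefore

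$$\sum_JV_J\lesssim z.\tag{2.19}$$

Finally, let $J$ range over the cells on both sides of the origin, and put $\bar w_l=Q_l+\sum_J\min(P_{lJ},3)$. Since $Q_l\ge-1$ and $\rho=1$ on $[2,\infty)$, clipping at 3 does not change the value of $\rho$. Thus

$$|\rho(r_l-1)-\rho(\bar w_l)|\lesssim1_{\{|U_l|>B\}}+e^{-4B^2}.$$

By Lemma 2.1, the left side of (2.6) is at most $C+\frac32E\sup_G[\sum\epsilon_l\bar w_l-D/12]$. Half of the penalty is used in (2.11). By (2.13) and superadditivity, the other half dominates the sum of the penalties in (2.18), up to an additive constant, when $c$ is small. Now (2.18) and (2.19) give (2.6). □

## 3. Main Result

**Theorem 3.1.** Let $G_0\in\mathcal G$ be other than a point mass, and let $N_n\le n$ be nonnegative integers. The following are equivalent:

1) The NPMLE is consistent at $G_0$ for every choice of scales $\sigma_l\ge1$ among which at least $N_n$ equal 1.

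2) $N_n/\sqrt{\ln n}\to\infty$.

We deduce this from two stronger statements.

**Theorem 3.2.** Suppose that $\sigma_l\ge1$ and that $W_n(m)/\sqrt{\ln n}\to\infty$ for every $m\ge1$. This holds, in particular, if $w_n/\sqrt{\ln n}\to\infty$. Then for every $\gamma>0$,

$$\sup_{G_0\in\mathcal G_\gamma}E\,\mathrm{dist}(\hat G,G_0)\to0.$$

**Proof.** Fix $\delta>0$. We first show that there is an integer $m$ such that

$$G_0\in\mathcal G_\gamma,\quad\sigma_l\ge1,\quad\mathrm{dist}(G,G_0)\ge\delta\quad\Longrightarrow\quad\Delta_l(G)\ge m^{-1}\sigma_l^{-m}.\tag{3.1}$$

Otherwise, take a counterexample $(G_m,G_{0,m},\sigma_{(m)})$ for each $m$. Along a subsequence, $G_{0,m}$ converges weakly and in all moments to some $G_*\in\mathcal G_\gamma$, and $\sigma_{(m)}$ is either bounded or tends to infinity. In the first case, (2.4) gives $G_m\to G_*$. In the second, Lemma 2.2 with $2K>k$ gives

$$\int_{|x|\le\sigma_{(m)}}x^k\,dG_m\to\int x^k\,dG_*\quad\text{for every }k\ge0.$$

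Since $G_*$ is determined by its moments, again $G_m\to G_*$. Both cases contradict $\mathrm{dist}(G_m,G_{0,m})\ge\delta$.

Arrange the scales in increasing order. Put $K=100m$, and let $A=\max_ll\sigma_l^{-K}$ be attained at $l=I$. Then $I\ge A$ and

$$W_n(2K)\le\sum_l\min(1,A/l)^2\le2A.$$

Hence $A/\sqrt{\ln n}\to\infty$. If $\mathrm{dist}(G,G_0)\ge\delta$, then (3.1) gives

$$\sum_{l\le I}\Delta_l(G)^2\gtrsim I\sigma_I^{-2m}=I^{0.98}A^{0.02}\ge\max(A,I^{0.98}).$$

Apply Lemma 2.3 to the first $\nu=\min(n,\lceil I^{1.05}\rceil)$ observations. The others satisfy $\sigma_l^K\ge l/I\ge l^{1/21}$, so Lemma 2.5 applies to them with $21K$ in place of $K$. Both suprema are nonnegative, as $G=G_0$ shows. On the event $\mathrm{dist}(\hat G,G_0)\ge\delta$, inequality (2.1) forces their sum to be $\gtrsim\max(A,I^{0.98})$. By Markov's inequality,

$$P\big(\mathrm{dist}(\hat G,G_0)\ge\delta\big)\lesssim\frac{I^{0.96}+\sqrt{\ln n}}{\max(A,I^{0.98})}\to0,$$

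uniformly over $\mathcal G_\gamma$. □

**Theorem 3.3.** Let $M=\lfloor n^{1/20}\rfloor$, $z=\sqrt{\ln M}$, $N=O(z)$ and $\tau=\tau_n\ge1$. Let the sample consist of

(a) $N$ observations with arbitrary scales at least 1;

(b) one observation of variance $k/(\tau z^2)$ for each integer $k\in(\sqrt M,M]$;

(c) all remaining observations, with the common scale $S=n^{1/5}$.

For every $G_0\in\mathcal G$, with mean $\mu$, there is $\theta>0$ such that the following hold.

1) If $\tau\le\theta z$ and $N=o(\tau)$, then $\hat G\to\delta_\mu$ in probability.

2) If $\tau=\theta z$, $N\to\infty$, the scales in (a) equal 1, and $G_0\ne\delta_\mu$, then no subsequence of $\hat G$ converges to $G_0$ in probability.

In particular, when $N=o(\tau)$ and $\tau=o(z)$, the same scales give $\hat G\to\delta_\mu$ for all $G_0\in\mathcal G$.

**Proof.** By translation, assume that $\mu=0$. Deterministic inequalities below hold with probability tending to 1. Write $\hat r_l=r_l(\hat G)$ and $b_l=1/\hat r_l-1$.

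*Step 1: Preliminary bounds.* For large $n$, Lemma 2.5 applies with $K=5$ to the groups (b) and (c). Let $\Psi=O_P(z)$ be its supremum, and let the sums in this step run over these two groups. Each term of (2.1) is at most 1, so $\sum(1-1/\hat r_l)\ge-N$. Hence $\sum d_l(\hat G)^2=O_P(z)$.

Evaluating the supremum at $(\hat G+G_0)/2$ gives $\sum(\hat r_l-1)/(\hat r_l+1)\le\Psi$. Subtracting half of the previous inequality, we get

$$\sum\frac{b_l^2}{2+b_l}\le2\Psi+N.\tag{3.2}$$

It follows that $\max b_l=O_P(z)$, and then that $\|b\|_2=O_P(z)$.

In group (c) all $d_l(\hat G)$ are equal, so they are $O_P(\sqrt{z/n})=o_P(S^{-2})$. Lemma 2.2 with $K=1$ gives

$$\int\min(x^2,S^2)\,d\hat G\le C,\qquad\Big|\int_{|x|\le S}x\,d\hat G\Big|\le C/S.\tag{3.3}$$

Let $T_b(x)$ and $T_c(x)$ be the sums of $L_l(x)/\hat r_l$ over the groups (b) and (c). Expand them by (2.3). For $j\ge1$, the coefficient of $x^j$ is at most

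$$\Big|\sum\xi_{lj}\sigma_l^{-j}\Big|+\|b\|_2\Big(\sum\xi_{lj}^2\sigma_l^{-2j}\Big)^{1/2}$$

in absolute value. The first term, and the factor multiplying $\|b\|_2$, have means $\lesssim2^{-j}(\sum\sigma_l^{-2j})^{1/2}$. Therefore, uniformly in the stated ranges,

$$\begin{aligned}&T_c(x)=\text{a quadratic polynomial}+|x|^3O_P(zn^{-1/10})&&(|x|\le S),\\&T_b(x)=T_b(0)+xT_b'(0)+o_P(1)&&(|x|\le z),\end{aligned}\tag{3.4}$$

and $T_b'(0)=O_P(z^4)$.

*Step 2: An outlier that is not fitted.* Index group (b) by $k$. All its $|U_k|$ are at most $3z$, so $\frac12\le g_k(U_k)\le2$. Put $A=3000$, and call $k$ an outlier if $U_k>0$ and $Ak\le e^{U_k^2/2}\le2Ak$. This event has probability $\asymp1/(kz)$.

There are $\asymp z^2$ dyadic blocks in $(\sqrt M,M]$. Independently, each contains an outlier with probability $\asymp1/z$. So we can select at least $cz$ outliers from distinct blocks.

For an outlier $k$, write $U=U_k$ and $R=x/\sigma_k$, and distinguish three ranges.

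- If $R\le1/U$ or $R\ge2U$, then $\Lambda(R,U)\le3$.
- If $1/U<R\le U/2$, then $\Lambda(R,U)\le(2Ak)^{3/4}$. By (3.3), this range has $\hat G$-mass $O(z^5/k)$.
- If $U/2<R<2U$, then $\Lambda(R,U)\le2Ak\lesssim\tau x^2$, because $Y_k^2\asymp k/\tau$.

Consequently

$$\hat r_k\le6+o(1)+C\tau\int_{(Y_k/2,\,2Y_k)}x^2\,d\hat G.$$

For the selected outliers, these intervals lie in $[0,S]$ and have bounded overlap. By (3.3), one of the integrals is at most $C/z$. If $\theta$ is small, the corresponding outlier satisfies $\hat r_k\le7$.

*Step 3: The gain at this outlier.* Put $y=y_k:=\sigma_k\sqrt{2\ln(Ak)}$, so that $y^2\asymp k/\tau$. We claim that

$$T_b(y)-T_b(0)\ge k.\tag{3.5}$$

The outlier itself gives $L_k(y)/\hat r_k\ge Ak/14$. For the indices $j\le100k$, we use $L_j(y)\ge0$ when $j\ne k$, and

$$\sum_{j\le100k}L_j(0)/\hat r_j\le2\big(100k+10\sqrt k\,\|b\|_2\big)\le201k.$$

For the remaining indices, first regard $k$ as fixed. The variables $\eta_j=L_j(y_k)-L_j(0)$, $j>100k$, are independent and centered. By (2.2),

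$$E\eta_j^2\lesssim R^2e^{2R^2},\qquad R^2=2(k/j)\ln(Ak).$$

Thus $\sum E\eta_j^2\le k^{1.1}$. Except with probability $2k^{-0.7}$, both $|\sum\eta_j|$ and $\|\eta\|_2$ are at most $k^{0.9}$. These exceptional probabilities refer to observations independent of $U_k$. So the probability that some outlier is exceptional is $\lesssim\sum_{k>\sqrt M}k^{-1.7}\to0$. For our outlier, therefore,

$$\Big|\sum_{j>100k}\eta_j/\hat r_j\Big|\le k^{0.9}(1+\|b\|_2)\le k.$$

Since $A/14\ge203$, (3.5) follows.

*Step 4: Moving the variance to the outlier.* Let $\pi=\hat G[-z,z]$. Let $a$ and $V$ be the mean and variance of $\hat G$ conditioned on $[-z,z]$. By (3.3), $\pi\to1$, $a\to0$ and $V\le C$. Obtain $G'$ from $\hat G$ by replacing its restriction to $[-z,z]$ with

$$\pi\big[(1-q)\delta_{a'}+q\delta_y\big],\qquad q=\frac V{V+(y-a)^2},\qquad a'=a-\frac V{y-a}.$$

The signed measure $G'-\hat G$ annihilates quadratic polynomials, and it is supported in $|x|\lesssim\sqrt M$. Also $q\gtrsim V\tau/k$ and $G'\to\delta_0$ in probability. By (3.4),

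$$\int T_c\,d(G'-\hat G)=O_P(M^{3/2}zn^{-1/10})=o_P(1).$$

By (3.4), (3.5) and $yT_b'(0)=o_P(k)$,

$$\int T_b\,d(G'-\hat G)=\pi q\big[T_b(y)-T_b(0)-yT_b'(0)\big]+o_P(1)\ge cV\tau+o_P(1).$$

Applying (2.1) to $G'$, we conclude that

$$cV\tau\le\sum_{l\in(a)}\Big(1-\frac{r_l(G')}{\hat r_l}\Big)+o_P(1).\tag{3.6}$$

The sum is at most $N$. In case 1), this gives $V\to0$ in probability, and hence $\hat G\to\delta_0$.

In case 2), suppose that $\hat G\to G_0$ along a subsequence. As a function of $Y_l$, the ratio $r_l(G')/\hat r_l$ in group (a) then converges to $1/g_l(Y_l)$, uniformly on compact sets and in probability. The ratios are nonnegative, and the limit has mean 1. By the law of large numbers on larger and larger compact sets, the sum in (3.6) is at most $o_P(N)$. Since $N=O(\tau)$, we again get $\hat G\to\delta_0$, which is a contradiction. □

**Proof of Theorem 3.1.** Since $W_n(m)\ge N_n$, Theorem 3.2 shows that 2) implies 1). If 2) fails, then $N_n\le C\sqrt{\ln n}$ along a subsequence. For these $n$, use part 2) of Theorem 3.3 with $N=\lceil C\sqrt{\ln n}\rceil$. For the other $n$, take all scales equal to 1. Then 1) fails. □

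Projecting $\hat G$ on a wavelet space turns Theorem 3.2 into a result on densities. Let $\varphi$ be Meyer's scaling function and $\varphi_{jk}=2^{j/2}\varphi(2^j\cdot-k)$.

**Corollary 3.1.** Under the assumptions of Theorem 3.2, there are levels $j=j_n\to\infty$, depending only on the scales, such that

$$\hat f_n=\sum_{k\in\mathbb Z}\Big(\int\varphi_{jk}\,d\hat G\Big)\varphi_{jk}$$

satisfies $E\|\hat f_n-f_X\|_p\to0$ whenever $1\le p<\infty$ and $G_0\in\mathcal G$ has a density $f_X\in L^p(\mathbb R)$.

**Proof.** A diagonal argument over $\gamma=1,2,\dots$ gives $\delta_n\to0$ such that $E\,\mathrm{dist}(\hat G,G_0)=O(\delta_n)$ for each $G_0\in\mathcal G$. The map $x\mapsto\sum_k\varphi_{jk}(x)\varphi_{jk}\in L^p$ has supremum norm and Lipschitz constant $O(4^j)$. Hence $E\|\hat f_n-P_jf_X\|_p=O(4^j\delta_n)$, where $P_j$ is the wavelet projection. Choose $j\to\infty$ with $4^j\delta_n\to0$, and use $\|P_jf_X-f_X\|_p\to0$ [15]. □

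**Remark 3.1.** Inconsistency also occurs along a single infinite sequence of scales. Choose $n_1<n_2<\cdots$ with $n_{i-1}=o(\sqrt{\ln n_i})$. At stage $i$, let group (a) consist of all earlier observations and $n_{i-1}$ new ones of variance 1. Then $w_n\to\infty$. With $\tau$ chosen so that $n_{i-1}=o(\tau)$ and $\tau=o(\sqrt{\ln n_i})$, the NPMLE tends to $\delta_\mu$ along $(n_i)$, for every $G_0\in\mathcal G$.

**Remark 3.2.** No estimator is consistent on $\mathcal G$ unless $W_n(m)\to\infty$ for all $m$. To see this, let $h\ne0$ be bounded and supported in $[-1,1]$, with vanishing moments of all orders below $m$. By Taylor's formula, the densities $\frac121_{[-1,1]}\pm\eta h$ give samples at total variation distance $O(\eta W_n(m))$. If $W_n(m)$ is bounded along a subsequence, this distance is below $1/2$ there for a small fixed $\eta$.

This necessary condition is also sufficient for the NPMLE restricted to a fixed interval $[-\gamma,\gamma]$ that supports $G_0$. Indeed, in Lemma 2.5 all but boundedly many scales exceed $\gamma$. For them $r_l-1=\sum_k\xi_{lk}\sigma_l^{-k}\int x^kd(G-G_0)$. The argument of Step 3, with a single class and a single block, then bounds the supremum by $O(1)$, and the proof of Theorem 3.2 applies. So the factor $\sqrt{\ln n}$ is the cost of allowing distant atoms.

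**Remark 3.3.** For $G_0=\delta_0$ and equal variances, rescaling allows us to take $\sigma_l=n$ in Lemma 2.5. This gives $\sum\ln\hat r_l=O_P(\sqrt{\ln n})$, which matches the lower bound of [9]. Indeed,

$$\ln\hat r_l\le\Big(1-\frac1{\hat r_l}\Big)+\frac{Cb_l^2}{2+b_l}+\ln_+(\hat r_l/3),$$

and the first two terms are handled by Lemma 2.5 and (3.2) with $N=0$. For $t\ge3$, convexity shows that $\{u:\hat r(u)>t\}$ is a union of at most two half-lines, of normal measure at most $d_1(\hat G)^2/(t-2)$. The ratio of empirical to true measure is $O_P(1)$ uniformly over half-lines [16]. Integrating against $dt/t$ bounds the sum of the last terms by $O_P(nd_1(\hat G)^2)=O_P(\sqrt{\ln n})$.

## 4. Conclusion

We studied normal errors with known variances bounded below, and latent laws with an exponential moment. In this model, adding noisy observations can destroy the consistency of the NPMLE, even though the likelihood is correctly specified. The wavelet estimator of [4] needs only a growing number $N_n$ of precise observations. For a non-degenerate latent law, the NPMLE is consistent regardless of the other variances exactly when $N_n/\sqrt{\ln n}\to\infty$.

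This threshold is a worst case over the remaining variances, and the counterexample uses variances spread over polynomially many orders in $n$. We do not give a criterion for each individual variance profile. Heavy-tailed latent laws, variances tending to zero and non-normal errors are also not covered.
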